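# Rates of estimation in linear non-Gaussian causal models under general confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear causal model with general confounding, each variable is a linear function of its parents plus an error, and an acyclic mixed graph specifies which errors may be dependent. Tramontano, Drton and Etesami characterized the graphs whose coefficients are identifiable under a genericity assumption on the error law. For these graphs, and under the same assumption, we determine when identification comes with a rate of estimation. Consider the error laws with $\mathbb E\,e^{\omega(|\varepsilon|)}<\infty$, where $\omega$ is a concave weight of regular growth. If the graph meets a stronger path criterion, or if $\int_1^\infty\omega(x)x^{-2}dx=\infty$, then one estimator is pointwise root-$n$ consistent for every such law and almost all coefficients. Otherwise there is no rate at all: each estimator misses each prescribed rate at some fixed law with a real-analytic density, for almost all coefficients. We also find the optimal order of length of honest confidence intervals, at generic coefficients and at every compactly supported law that meets smoothness and positivity conditions. It is $n^{-\theta/2}$ with $\theta$ rational, and one interval with finite-sample coverage attains it without knowing $\theta$. For every even $k$, there is such a law with $\theta=1/k$ on exactly the edges that fail the path criterion.

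## 1. Introduction

Linear structural equation models describe causal effects by coefficients attached to the edges of a graph. Let $\mathcal G=(V,E_\to,E_\leftrightarrow)$ be an acyclic directed mixed graph (ADMG). Its model postulates that
$$X_v=\sum_{u:\,u\to v}\lambda_{uv}X_u+\varepsilon_v,\qquad v\in V.$$
Groups of errors are independent when no bidirected edge joins them. The error law is otherwise unrestricted, so confounding may be non-linear.

Tramontano, Drton and Etesami (2024), henceforth TDE, gave a necessary and sufficient graphical condition for generic identifiability of $\Lambda=(\lambda_{uv})$. Their condition covers graphs for which covariances do not suffice. For compactly supported errors, they also proved that minimizing the dependence between residuals is consistent. They gave no rate, and they proposed confidence intervals as a topic for further work.

**Example 1.1.** The instrumental variable graph has edges $1\to2\to3$ and $2\leftrightarrow3$. Its coefficients are ratios of covariances and can be estimated at rate $n^{-1/2}$. The *double confounder* graph of TDE has edges
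$$1\to2,\quad 2\to3,\quad 1\to3,\qquad 1\leftrightarrow2,\quad 1\leftrightarrow3.$$
Its three coefficients are identified by the single constraint $\varepsilon_2\perp\!\!\!\perp\varepsilon_3$. We will see that, under the hypotheses of this identification result, no estimator of $\lambda_{12}$ has a guaranteed rate, not even $1/\log\log n$.

In this paper, we determine how far the results of TDE can be made quantitative. We call a graph *anchored* if the parents of each node $v$ can be reached by disjoint directed paths that start at nodes not confounded with $v$. Take an identifiable graph and the error laws that satisfy both the genericity assumption of TDE and a tail bound $\mathbb E\,e^{\omega(|\varepsilon|)}<\infty$, with $\omega$ as in Definition 2.1. Theorem 3.7 gives the following pointwise rates for $\Lambda$, outside null sets of coefficients.

| | $\int_1^\infty\omega(x)x^{-2}dx=\infty$ | $\int_1^\infty\omega(x)x^{-2}dx<\infty$ |
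|---|---|---|
| $\mathcal G$ anchored | $n^{-1/2}$ | $n^{-1/2}$ |
| $\mathcal G$ not anchored | $n^{-1/2}$ | no rate |

The second row contains every identifiable graph that is not generically identifiable from covariances.

Pointwise rates do not tell us how short a confidence interval can be. Theorem 5.3 answers this second question at every compactly supported error law that satisfies the genericity assumption and the regularity conditions of Definition 5.1. The optimal length has order $n^{-\theta/2}$, where $\theta$ is a rational exponent defined by polynomial equations. Theorem 5.4 shows that $\theta$ can be arbitrarily small on any identifiable graph that is not anchored.

### 1.1. Related Work

The closest work is TDE, whose model and genericity assumption we adopt. For instrumental variables, Saengkyongam et al. (2022) prove consistency of a kernel-based estimator and obtain confidence sets by inverting independence tests. Our interval follows their construction, and our contribution is its optimality. Brown and Wegkamp (2002) and Poirier (2017) develop root-$n$ theory for independence restrictions under nonsingularity conditions. We impose no such condition.

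In independent component analysis, root-$n$ estimation is possible at fixed non-Gaussian laws (Chen and Bickel, 2005). The negative results of Sokol, Maathuis and Falkeborg (2014) concern laws that approach a Gaussian as $n$ grows, whereas the law in Theorem 3.6 is fixed. Arbitrarily slow rates are known in other problems (Devroye, 1983; Ritov and Bickel, 1990).

Rates such as $n^{-1/4}$ are familiar when first-order identification fails (Sargan, 1983; Rotnitzky et al., 2000; Dovonon and Renault, 2013). Heinrich and Kahn (2018) exhibit a gap between pointwise and locally uniform rates in mixtures, and a similar gap appears here. Our bound on interval length uses the two-point method of Donoho and Liu (1991) and Low (1997). Zhao (2026) studies honest intervals after the graph has been learned. We take the graph as known.

### 1.2. Organization of the Paper

Section 2 states the problem, and Section 3 characterizes when a rate exists. Section 4 shows how to perturb an error law so that it satisfies the genericity assumption, which both lower bounds require. Section 5 treats confidence intervals, and Section 6 concludes. Appendix A lists the classical results that we cite as (F1)–(F4). Appendix B contains two proofs for Section 5.

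### 1.3. Notation

Let $V=\{1,\dots,p\}$. We write $\operatorname{pa}(v)$, $\operatorname{an}(v)$ and $\operatorname{sib}(v)$ for the parents, ancestors and bidirected neighbors of $v$. Here $v\in\operatorname{an}(v)$, and we put $\operatorname{Sib}(v)=\operatorname{sib}(v)\cup\{v\}$. The $p\times p$ matrices supported on $E_\to$ are identified with $\mathbb R^d$, where $d=|E_\to|\ge1$. For such a matrix, $B_\Lambda=(I-\Lambda)^{-T}$.

Let $\operatorname{fl}(S,Q)$ be the largest number of vertex-disjoint directed paths from $S$ to $Q$, with trivial paths allowed. We call $\Lambda$ *generic* if $\operatorname{rank}(B_\Lambda)_{Q,S}=\operatorname{fl}(S,Q)$ for all $S,Q\subseteq V$. By (F1), this excludes a Lebesgue null set.

The Euclidean norm is $|\cdot|$, and the characteristic function of a law $P$ is $\varphi_P$. The Hellinger distance $\operatorname{Hel}$ is the $L^2$ distance between root densities. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to positive constants, which may depend on the graph and the true parameters.

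## 2. Linear Mixed Graph Models and Estimability

Two nonempty sets $C,D\subset V$ are *separated* if they are disjoint and no bidirected edge joins them. Let $\mathcal S$ be the set of separated pairs. Let $\mathcal M$ be the set of laws on $\mathbb R^p$ under which $\varepsilon_C\perp\!\!\!\perp\varepsilon_D$ for all $(C,D)\in\mathcal S$. Splitting $C\cup D$ into bidirected components shows that this is the connected set Markov property used by TDE. The set $\mathcal M$ is closed under convolution and under limits in total variation.

For any law $P$, let $P_\Lambda$ be the law of $X=B_\Lambda\varepsilon$ when $\varepsilon\sim P$. We observe an i.i.d. sample with law $P_\Lambda^n$.

A pair $(a,b)\in\mathbb R^p\times\mathbb R^p$ is *touching* if $a_ib_j\ne0$ for some $i,j$ with $i=j$ or $i\leftrightarrow j$. The genericity assumption of TDE can then be stated as follows.

**Assumption 1.** For every touching pair $(a,b)$, the variables $a^T\varepsilon$ and $b^T\varepsilon$ are dependent.

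Let $\mathcal M^*$ be the set of laws in $\mathcal M$ that satisfy it, and put
$$R_v=\{u\in\operatorname{an}(v):\operatorname{Sib}(u)\not\subseteq\operatorname{Sib}(v)\}.$$
Theorem 3.8 of TDE states that, for error laws in $\mathcal M^*$, the matrix $\Lambda$ is generically identifiable if and only if $\operatorname{fl}(R_v,\operatorname{pa}(v))=|\operatorname{pa}(v)|$ for all $v$. We call such a graph *identifiable*.

**Definition 2.1.** A *tail weight* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that, for large $x$, the function $x\omega'(x)$ exists and increases to infinity. It is *light* if $\int_1^\infty\omega(x)x^{-2}dx=\infty$, and *heavy* otherwise. We set
$$\mathcal P_\omega=\{P\in\mathcal M^*:\mathbb E_P\,e^{\omega(|\varepsilon|)}<\infty\}.$$

A tail weight is increasing and subadditive. It also satisfies $\omega(x)/\log x\to\infty$, so laws in $\mathcal P_\omega$ have all moments. The weight $x^a$ is light for $a=1$ and heavy for $0<a<1$. For $b>0$, the weight $x/\log^b(e^{b+1}+x)$ is light exactly when $b\le1$.

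**Definition 2.2.** A *rate* is a positive sequence $r_n\to0$. The matrix $\Lambda$ is *estimable at rate $r_n$ over $\mathcal P_\omega$* if there are estimators with $\hat\Lambda_n-\Lambda=O_P(r_n)$ under $P_\Lambda^n$, for every $P\in\mathcal P_\omega$ and almost every $\Lambda$.

The null set may depend on $P$, and the constants may depend on $(P,\Lambda)$. Asking so little makes a negative answer stronger.

**Problem.** For which identifiable graphs and which tail weights is $\Lambda$ estimable at some rate?

## 3. Necessary and Sufficient Conditions for a Rate of Estimation

Let $\Lambda$ be the true matrix. The residuals of a candidate $\Lambda-H$, with $H=(h_{uv})\in\mathbb R^d$, are
$$\varepsilon^H=(I-\Lambda+H)^TX=(I+\Delta)\varepsilon,\qquad \Delta=H^TB_\Lambda. \tag{3.1}$$
Write $h_v=(h_{uv})_{u\in\operatorname{pa}(v)}$. Row $v$ of $\Delta$ is $h_v^T(B_\Lambda)_{\operatorname{pa}(v),V}$, and it is supported on $\operatorname{an}(v)\setminus\{v\}$.

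**Definition 3.1.** Let $S_v=\operatorname{an}(v)\setminus\operatorname{Sib}(v)$. An edge $u\to v$ is *anchored* if
$$\operatorname{fl}(S_v,\operatorname{pa}(v)\setminus\{u\})=\operatorname{fl}(S_v,\operatorname{pa}(v))-1.$$
The graph is *anchored* if all its directed edges are.

For generic $\Lambda$, the edge $u\to v$ is anchored exactly when row $u$ of $(B_\Lambda)_{\operatorname{pa}(v),S_v}$ is not in the span of the other rows. Hence the graph is anchored if and only if $\operatorname{fl}(S_v,\operatorname{pa}(v))=|\operatorname{pa}(v)|$ for all $v$. This is the criterion of TDE with $R_v$ replaced by its subset $S_v$, and it can likewise be checked by maximum flows.

**Lemma 3.2.** *Let $\Lambda$ be generic.*

1. *If $\mathcal G$ is identifiable, then $|H|\lesssim\max\{|\Delta_{vi}|:v\in V,\ i\in R_v\}$.*
2. *If $\mathcal G$ is identifiable, $P\in\mathcal M^*$, and $\varepsilon^H_v\perp\!\!\!\perp\varepsilon^H_w$ whenever $w\notin\operatorname{Sib}(v)$, then $H=0$.*
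3. *If $u\to v$ is anchored, then $|h_{uv}|\lesssim\max_{w\in S_v}|\Delta_{vw}|$.*
4. *If $u\to v$ is not anchored, there is a matrix $H^0$, supported on column $v$ and with $h^0_{uv}=1$, such that row $v$ of $(H^0)^TB_\Lambda$ is a vector $\delta$ supported on $\operatorname{sib}(v)$. One can choose $H^0$ and $\delta$ as Borel functions of the columns of $\Lambda$ other than $v$.*

*Proof.* Part 1 holds because each $(B_\Lambda)_{\operatorname{pa}(v),R_v}$ has full row rank.

Part 2 is the argument of TDE. Given $i\in R_v$, pick $w\in\operatorname{Sib}(i)\setminus\operatorname{Sib}(v)$. Rows $v$ and $w$ of $I+\Delta$ cannot be touching, and $(I+\Delta)_{ww}=1$. Hence $\Delta_{vi}=0$, and part 1 applies.

Parts 3 and 4 follow from the description of anchored edges by rows. In part 4, take the minimum-norm solution of $h_v^T(B_\Lambda)_{\operatorname{pa}(v),S_v}=0$ with $h_{uv}=1$. By acyclicity, $(B_\Lambda)_{\operatorname{pa}(v),V}$ does not involve column $v$ of $\Lambda$. ∎

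### 3.1. Estimation from Moments

Suppose $P\in\mathcal M$ has all moments. The *moment equations* are
$$\operatorname{Cov}\big((\varepsilon^H)^\beta,(\varepsilon^H)^\gamma\big)=0, \tag{3.2}$$
where $\beta,\gamma$ are multi-indices with separated supports. Their left sides are polynomials in $H$ that vanish at $H=0$. Let $\rho_k(H)$ be the largest absolute value of those with total order at most $k$.

**Lemma 3.3.** *Let $\mathcal G$ be identifiable, and let $P\in\mathcal P_\omega$.*

1. *If $\omega$ is light and $\Lambda$ is generic, then for some $k$ the function $\rho_k$ vanishes only at $H=0$.*
2. *If $\mathcal G$ is anchored, then for almost every $\Lambda$ we have $|H|\lesssim\rho_2(H)$ on each bounded set.*

*Proof.* For part 1, let $x\omega'(x)$ be increasing on $[x_0,\infty)$, where $x_0\ge1$. For $j\ge1$, put $x_j=\inf\{x\ge x_0:x\omega'(x)\ge2j\}$. The function $x^{2j}e^{-\omega(x)}$ is nonincreasing beyond $x_j$, so
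$$\mathbb E|\varepsilon|^{2j}\le x_j^{2j}\,\mathbb E\,e^{\omega(|\varepsilon|)}.$$
Two applications of Fubini's theorem give
$$\sum_{j\ge1}\frac1{x_j}=\int_{x_0}^\infty\frac{\#\{j\ge1:x_j\le x\}}{x^2}\,dx\ge\int_{x_0}^\infty\frac{\omega'(x)}{2x}\,dx-1=\int_{x_0}^\infty\frac{\omega(x)-\omega(x_0)}{2x^2}\,dx-1=\infty.$$
Thus $\varepsilon$ and all its linear images satisfy Carleman's condition (F2).

If all equations (3.2) hold and $w\notin\operatorname{Sib}(v)$, the law of $(\varepsilon^H_v,\varepsilon^H_w)$ has the same moments as the product of its marginals. The two laws therefore agree, and Lemma 3.2(2) gives $H=0$. By Hilbert's basis theorem, finitely many of the equations suffice.

For part 2, let $\Omega=\operatorname{Cov}(\varepsilon)$. This matrix is positive definite, since a constant form $a^T\varepsilon$ with $a\ne0$ would violate Assumption 1 at $(a,a)$. Choose $Y\subseteq S_v$ with $|Y|=|\operatorname{pa}(v)|=\operatorname{fl}(Y,\operatorname{pa}(v))$. By the Cauchy–Binet formula,
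$$\det(B_\Lambda\Omega)_{\operatorname{pa}(v),Y}=\sum_S\det(B_\Lambda)_{\operatorname{pa}(v),S}\,\det\Omega_{S,Y}.$$
By (F1), each monomial in $\det(B_\Lambda)_{\operatorname{pa}(v),S}$ records the edges of a disjoint path system. Tracing these edges backwards from $\operatorname{pa}(v)$ recovers $S$, so different summands cannot cancel. The summand $S=Y$ is nonzero. Hence $(B_\Lambda\Omega)_{\operatorname{pa}(v),S_v}$ has full row rank for almost every $\Lambda$.

For $w\in S_v$ and bounded $H$,
$$\operatorname{Cov}(\varepsilon^H_v,\varepsilon^H_w)=h_v^T(B_\Lambda\Omega)_{\operatorname{pa}(v),w}+O(|h_w|).$$
It follows that $|h_v|\lesssim\rho_2(H)+\sum_{w\in S_v}|h_w|$. Induction along a causal order finishes the proof. ∎

The solution in part 1 may be singular, and the order $k$ is unknown. Neither affects the pointwise rate.

**Theorem 3.4.** *Let $\mathcal G$ be identifiable. There are estimators $\hat\Lambda_n$, depending only on $\mathcal G$, with the following property for every tail weight $\omega$ and every $P\in\mathcal P_\omega$. We have $\hat\Lambda_n-\Lambda=O_P(n^{-1/2})$ for every generic $\Lambda$ if $\omega$ is light, and for almost every $\Lambda$ if $\mathcal G$ is anchored.*

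*Proof.* Let $\mu_k$ be the vector of moments of $X$ up to order $k$. The equations (3.2) of order at most $k$ are polynomial in $\mu_k$ and the candidate matrix. The vectors for which they have exactly one real solution form a semialgebraic set, on which that solution is a semialgebraic function. By (F4), this set is a countable union of compact sets on which the function is Lipschitz.

Enumerate these compact sets, over all $k$, as $K_1,K_2,\dots$. Let $k_j$ be the order belonging to $K_j$, and let $F_j$ be a globally Lipschitz extension of the solution map on $K_j$. With $\hat\mu_k$ denoting sample moments, take the least $j\le n$ such that
$$\operatorname{dist}(\hat\mu_{k_j},K_j)\le n^{-1/4},$$
and set $\hat\Lambda_n=F_j(\hat\mu_{k_j})$. If there is no such $j$, set $\hat\Lambda_n=0$.

By Lemma 3.3, there is a least $j^*$ with $\mu_{k_{j^*}}\in K_{j^*}$. Each earlier set has positive distance from the corresponding true moments. Sample moments have error $O_P(n^{-1/2})$, so $j^*$ is selected with probability tending to one. Finally, $F_{j^*}$ is Lipschitz, and $F_{j^*}(\mu_{k_{j^*}})=\Lambda$ because $\Lambda$ solves the equations. ∎

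### 3.2. Arbitrarily Slow Estimation

Fix an edge $u\to v$ that is not anchored. For $c\in\mathbb R^{\operatorname{sib}(v)}$, extended by zeros, define the shear
$$T_cx=x+(c^Tx)e_v.$$
Then $T_cT_{c'}=T_{c+c'}$, and the image law $T_cP$ has characteristic function $\varphi_P(s+s_vc)$. By (3.1) and Lemma 3.2(4),
$$P_\Lambda=(T_{t\delta}P)_{\Lambda-tH^0}\qquad\text{for all laws }P\text{ and all }t\in\mathbb R. \tag{3.3}$$

Fix also estimators $\hat\lambda_n$ and a rate $r_n$. With $\Lambda$ standard Gaussian on $\mathbb R^d$, define the average success probability
$$\sigma_n(P)=\mathbb E_\Lambda\,P_\Lambda^n\big(|\hat\lambda_n-\lambda_{uv}|\le r_n\big).$$

**Lemma 3.5.** *If $c$ is uniform on a ball in $\mathbb R^{\operatorname{sib}(v)}$, then $\mathbb E_c\,\sigma_n(T_cP)\to0$ for every law $P$.*

*Proof.* Draw $\Lambda$ and $c$ independently, and put
$$t=\lambda_{uv},\qquad W=(\Lambda-tH^0,\ c+t\delta).$$
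Omit from $W$ its $(u,v)$ entry, which is zero. Once the columns of $\Lambda$ other than $v$ are fixed, this change of variables is linear and invertible. Hence $(t,W)$ has a joint density.

By (3.3), the law of the data depends only on $W$. Given $W$, the variable $t$ is therefore independent of the data and has a density. Thus
$$\mathbb E_c\,\sigma_n(T_cP)\le\mathbb E\Big[\sup_y\Pr(|t-y|\le r_n\mid W)\Big],$$
which tends to zero by dominated convergence. ∎

Assumption 1 excludes the laws whose small shears all stay in $\mathcal M$ when $\lambda_{uv}$ is identifiable. With heavy tails, however, the closure of the set of such laws contains many laws that do satisfy it.

Let $\omega$ be heavy. Apply Ingham's theorem (F3) to $2\omega(x)/x$, and normalize the squared modulus of the resulting Fourier transform. For every $\tau>0$, this yields a probability density $g_\tau$ on $\mathbb R$ whose characteristic function $\hat g_\tau$ satisfies
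$$\hat g_\tau(s)=0\ \text{ for }|s|\ge\tau,\qquad\text{and}\qquad\int e^{2\omega(|x|)}g_\tau(x)\,dx<\infty. \tag{3.4}$$
Let $\mathcal C$ be the set of laws $P$ such that:

- **(C1)** $\varphi_P$ has compact support in $(-1,1)^p$;
- **(C2)** $\mathbb E_P\,e^{\omega(|\varepsilon|)}<K$, and $\mathbb E_P\,e^{\kappa\omega(|\varepsilon|)}<\infty$ for some $\kappa\in(1,2]$;
- **(C3)** $T_cP\in\mathcal M$ for all $c$ in some neighborhood of zero.

Every product law satisfies (C3). We fix $K$ large enough that $g_{1/2}^{\otimes p}\in\mathcal C$.

Let $\mathcal X$ be the closure of $\mathcal C$ in total variation, a nonempty complete metric space. Its members lie in $\mathcal M$ and satisfy $\mathbb E\,e^{\omega(|\varepsilon|)}\le K$. Their characteristic functions vanish outside $[-1,1]^p$, so they have real-analytic densities. Lemma 4.1 below shows that $\mathcal X\setminus\mathcal M^*$ is meagre in $\mathcal X$.

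**Theorem 3.6.** *Let $u\to v$ be an edge of an ADMG that is not anchored, and let $\omega$ be heavy. For all estimators $\hat\lambda_n$ and every rate $r_n$, there are a law $P\in\mathcal P_\omega$ with a real-analytic density and a subsequence $n_j$ such that*
$$P_\Lambda^{n_j}\big(|\hat\lambda_{n_j}-\lambda_{uv}|\le r_{n_j}\big)\longrightarrow0\qquad\text{for almost every }\Lambda.$$

*Proof.* We first check that $P\in\mathcal C$ implies $T_cP\in\mathcal C$ for small $c$. This is clear for (C1) and (C3). For (C2), use the bound $\omega(|T_cx|)\le(1+|c|)\,\omega(|x|)$ and dominated convergence. Moreover, $T_cP\to P$ in total variation as $c\to0$, since $P$ has a density.

Each $\sigma_n$ is continuous in total variation, so the sets
$$\mathcal E_m=\{P\in\mathcal X:\sigma_n(P)\ge1/m\text{ for all }n\ge m\}$$
are closed. Suppose $\mathcal E_m$ has nonempty interior. That interior contains some $P\in\mathcal C$, and hence contains $T_cP$ for all $c$ in a small ball. This contradicts Lemma 3.5.

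By Lemma 4.1 and Baire's theorem, some $P\in\mathcal X\cap\mathcal M^*$ lies in no $\mathcal E_m$. Then $\liminf_n\sigma_n(P)=0$. Choose $n_j$ with $\sum_j\sigma_{n_j}(P)<\infty$. For almost every $\Lambda$, the probabilities in the statement are then summable. ∎

We can now answer the problem of Section 2.

**Theorem 3.7.** *Let $\mathcal G$ be an identifiable ADMG, and let $\omega$ be a tail weight. The following are equivalent.*

1. *$\Lambda$ is estimable at some rate over $\mathcal P_\omega$.*
2. *$\Lambda$ is estimable at rate $n^{-1/2}$ over $\mathcal P_\omega$.*
3. *$\mathcal G$ is anchored or $\omega$ is light.*

*Proof.* Theorem 3.4 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate. If 3 fails, apply Theorem 3.6 with $\sqrt{r_n}$ in place of $r_n$. This rules out an error of order $O_P(r_n)$. ∎

**Example 3.1.** In the double confounder graph, $S_2=\emptyset$ and $S_3=\{2\}$. The edge $2\to3$ is anchored, while $1\to2$ and $1\to3$ are not. A tail weight of order $x/\log x$ permits root-$n$ estimation of $\Lambda$. A weight of order $x/\log^2x$ permits no rate.

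**Remark 3.1.** In an anchored graph, the sets $Y$ from the proof of Lemma 3.3 satisfy the half-trek criterion of Foygel, Draisma and Drton (2012). Part 2 of the lemma is a version of their argument with $\Omega$ held fixed. Theorem 3.6 therefore applies to some edge of every identifiable graph that is not generically identifiable from covariances.

## 4. Perturbations That Enforce the Genericity Condition

### 4.1. Band-Limited Laws

We keep the setting of Section 3.2. The idea is to add noise whose dependence is invisible at low frequencies. Such noise can break many unwanted independences at once, while small shears of a band-limited law never reach the frequencies at which it acts.

**Lemma 4.1.** *The set $\mathcal X\setminus\mathcal M^*$ is meagre in $\mathcal X$.*

*Proof.* The touching pairs form an open subset of $\mathbb R^{2p}$, which is a countable union of compact sets. Fix one such set $\mathcal K$. Let $\mathcal F$ be the set of laws in $\mathcal X$ under which some pair in $\mathcal K$ gives independent forms. By compactness, $\mathcal F$ is closed. It suffices to approximate each $P\in\mathcal C$ by laws in $\mathcal C\setminus\mathcal F$.

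*Step 1: noise adapted to one pair.* Fix $(a^0,b^0)\in\mathcal K$. If $a_i^0b_i^0\ne0$ for some $i$, put $j=i$. Otherwise choose $i\leftrightarrow j$ with $a_i^0b_j^0\ne0$, and note that $a_j^0=b_i^0=0$. In both cases let $A=\{i,j\}$. Put $N=2p+1$ and, for $1\le l\le N$,
$$y_l=\frac{\tau(N+l)}{a_i^0},\qquad z_l=\frac{\tau(N+l)}{b_j^0},\qquad\xi_l=(y_la^0+z_lb^0)_A.$$
Here $\tau>0$ is so small that $\varphi_P(y_la^0+z_lb^0)\ne0$ for all $l$.

We have $\xi_l=2\tau(N+l)$ if $i=j$, and $\xi_l=\tau(N+l)(1,1)$ otherwise. In the maximum norm, the $2N$ points $\pm\xi_l$ are at distance at least $\tau$ from each other, and from all points $(y_ma^0)_A$ and $(z_mb^0)_A$.

Let $g=g_{\tau/2}$ be as in (3.4), and let $g_A$ be its product density on $\mathbb R^A$. For $0<\eta<1/4$, let $\pi_\eta$ be the mixture of a point mass at zero, with weight $1-\eta$, and the density $g$. For $\zeta\in[-1/N,1/N]^N$, let $Z$ vanish outside $A$ and let $Z_A$ have law
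$$\pi_\eta^{\otimes A}+\eta^{|A|}g_A(x)\sum_l\zeta_l\cos(\xi_l^Tx)\,dx.$$
This measure is nonnegative, and it has mass one because $\hat g_A(\pm\xi_l)=0$. Its characteristic function is
$$\varphi_Z(s)=\prod_{m\in A}\hat\pi_\eta(s_m)+\frac{\eta^{|A|}}2\sum_l\zeta_l\{\hat g_A(s_A-\xi_l)+\hat g_A(s_A+\xi_l)\}. \tag{4.1}$$
It has no zeros, since $\Pr(Z=0)>1/2$.

By the spacing of the points, $(a^0,b^0)$ has an open neighborhood $U$, independent of $\eta$ and $\zeta$, on which the following hold for every $l$:

- $\varphi_P(y_la+z_lb)\ne0$;
- $\varphi_Z(y_la)$ and $\varphi_Z(z_lb)$ do not depend on $\zeta$;
- $\varphi_Z(y_la+z_lb)$ is an affine function of $\zeta_l$ alone, with nonzero slope.

*Step 2: leaving $\mathcal F$.* Cover $\mathcal K$ by finitely many such neighborhoods. Add one independent noise vector for each of them to $\varepsilon\sim P$, with a common $\eta$, and call the resulting law $P'$.

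Consider one neighborhood $U$ with its noise $Z$, and fix the parameters of all other noises. Let $Q$ be the law of the sum without $Z$. If $(a,b)\in U$ gives independent forms under $P'$, then
$$(\varphi_Q\varphi_Z)(y_la+z_lb)=(\varphi_Q\varphi_Z)(y_la)\,(\varphi_Q\varphi_Z)(z_lb),\qquad 1\le l\le N.$$
All laws involved have finite moments, so their characteristic functions are smooth. By Step 1, these equations express $\zeta$ as a smooth function of $(a,b)$. A smooth image of $U\subset\mathbb R^{2p}$ is null in $\mathbb R^{2p+1}$. By Fubini's theorem, almost every joint choice of the parameters leaves no pair in $\mathcal K$ independent.

*Step 3: staying in $\mathcal C$.* Convolution preserves (C1). By (3.4), each noise has $\mathbb E\,e^{2\omega(|Z|)}<\infty$ and $\mathbb E\,e^{\omega(|Z|)}=1+O(\eta)$, uniformly in $\zeta$. Subadditivity gives (C2) for small $\eta$. Also, $P'\to P$ in total variation as $\eta\to0$.

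For (C3), let $(C,D)\in\mathcal S$, where by symmetry $v\notin D$. Take $s$ supported on $C$ and $t$ supported on $D$, and put $s'=s+s_vc$. The vectors $s'$ and $t$ have disjoint supports. We must show that, for small $c$ and all such $s,t$,
$$\varphi_{P'}(s'+t)=\varphi_{P'}(s')\,\varphi_{P'}(t). \tag{4.2}$$
If $|s_v|\ge1$, both sides vanish by (C1). So let $|s_v|<1$, and take $|c|$ smaller than all the finitely many values of $\tau$.

The identity holds for the factor $\varphi_P$ by (C3). For a factor $\varphi_Z$, it is trivial if $s'_A=0$ or $t_A=0$. Otherwise $A=\{i,j\}$ is an edge with, say, $j\in D$. Then $i\notin C$ and $t_i=0$, so
$$|(s'+t)_i|=|s_vc_i|<\tau.$$
The second term of (4.1) therefore vanishes at $s'+t$, at $s'$ and at $t$. The first term factorizes. This proves (4.2), and hence $P'\in\mathcal C\setminus\mathcal F$. ∎

### 4.2. Compactly Supported Laws

**Lemma 4.2.** *Every compactly supported $Q\in\mathcal M$ is a limit in total variation of convolutions $Q*Q'\in\mathcal M^*$, with $Q'$ finitely supported.*

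*Proof.* Let $c$ range over the vectors $e_i$, for $i\in V$, and $e_i+e_j$, for $i\leftrightarrow j$. Add the noise $\sum_cZ_c\,c$, with independent Bernoulli$(\eta)$ variables $Z_c$. The resulting law lies in $\mathcal M$ and tends to $Q$ as $\eta\to0$.

For a touching pair $(a,b)$, one of these vectors has $a^Tc\ne0$ and $b^Tc\ne0$. The joint moment generating function of the two forms is a product of entire functions, one of which is
$$1-\eta+\eta\exp(y\,a^Tc+z\,b^Tc).$$
It thus vanishes on a complex line parallel to neither axis. Under independence it would equal $F(y)G(z)$ with $F,G$ entire, so $F$ or $G$ would vanish identically. This is impossible, as $F(0)=G(0)=1$. ∎

## 5. Confidence Intervals

We now turn to compactly supported errors, as in Theorem 7.2 of TDE. Fix an identifiable graph, a closed ball $\Theta\subset\mathbb R^d$ and a level $\alpha\in(0,1/2)$. Intervals $I_n$ for $\lambda_{uv}$ are *honest* if
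$$\liminf_n\ \inf_{P,\Lambda}\ P_\Lambda^n(\lambda_{uv}\in I_n)\ge1-\alpha,$$
where the infimum is over compactly supported $P\in\mathcal M^*$ and generic $\Lambda\in\Theta$. We evaluate their length at laws of the following kind.

**Definition 5.1.** A law $P$ is *regular* if it has a compactly supported $C^\infty$ density $f$ and satisfies two conditions.

1. $P=g\nu$ for a product probability measure $\nu$ and a function $g$ bounded above and below by positive constants.
2. Every partial derivative of $f$, of any order, has the form $Wf$ with $W\in L^r(P)$ for all $r<\infty$.

For example, let $\nu_0$ have density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$. Every law $g\nu_0^{\otimes p}$ with $g$ smooth and positive on the closed cube is regular.

### 5.1. The Optimal Length

Fix a regular $P\in\mathcal M^*$ and a generic $\Lambda$. Choose $k$ so that the polynomials (3.2) of order at most $k$ generate the ideal of all of them, and write $\rho=\rho_k$. Then $\rho_{k'}\asymp\rho$ on bounded sets for every $k'\ge k$.

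By Lemma 3.3 with $\omega(x)=x$, the function $\rho$ vanishes only at zero. So (F4) provides an integer $L\ge1$ with
$$|H|^L\lesssim\rho(H)\lesssim|H|\qquad\text{for }|H|\le1. \tag{5.1}$$
The following modulus is semialgebraic. By (F4) and (5.1), there is a rational $\theta_{uv}=\theta_{uv}(P,\Lambda)\in(0,1]$ such that
$$m_{uv}(t):=\max\{|h_{uv}|:|H|\le1,\ \rho(H)\le t\}\asymp t^{\theta_{uv}}\qquad\text{as }t\downarrow0. \tag{5.2}$$

To define our interval, let $\varphi$ be the characteristic function of the residuals of a candidate $\Lambda'$. Write $s^C$ for the vector $s$ with its coordinates outside $C$ set to zero. With $s$ standard Gaussian on $\mathbb R^p$, put
$$J(\Lambda')^2=\sum_{(C,D)\in\mathcal S}\mathbb E_s\big|\varphi(s^C+s^D)-\varphi(s^C)\varphi(s^D)\big|^2.$$
This is a sum of Hilbert–Schmidt independence criteria with Gaussian kernels. It uses all separated sets, whereas the objective of TDE uses single nodes. Define $\hat J_n$ in the same way from the empirical characteristic function. Let $I_n^*$ be the convex hull of
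$$\Big\{\lambda'_{uv}:\Lambda'\in\Theta,\ \hat J_n(\Lambda')^2\le\frac{9|\mathcal S|}{\alpha n}\Big\}.$$

The main step is the next lemma, proved in Appendix B. It shows that residuals which nearly satisfy finitely many moment equations are equally near a law that satisfies all the independence constraints.

**Lemma 5.2.** *Let $P\in\mathcal M^*$ be regular, let $\Lambda$ be generic, and let $P^H$ be the law of $\varepsilon^H$. For small $H$, we have $J(\Lambda-H)\asymp\rho(H)$. Moreover, there is a compactly supported $Q_H\in\mathcal M$, having a density, with $\operatorname{Hel}(P^H,Q_H)\lesssim\rho(H)$.*

**Theorem 5.3.** *Let $\mathcal G$ be identifiable. The interval $I_n^*$ has coverage at least $1-\alpha$ for all $n$, all error laws in $\mathcal M$ and all coefficients in $\Theta$. If $P\in\mathcal M^*$ is regular and $\Lambda$ is a generic interior point of $\Theta$, then the following hold.*

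1. *The length of $I_n^*$ is $O_P(n^{-\theta_{uv}/2})$ under $P_\Lambda^n$.*
2. *For every $\eta>0$, there is a $c>0$ such that all honest intervals satisfy*
$$\liminf_nP_\Lambda^n\big(\operatorname{length}(I_n)\ge c\,n^{-\theta_{uv}/2}\big)\ge1-2\alpha-\eta.$$

*Proof.* Let $\epsilon_n=\hat\varphi-\varphi$, so that $\mathbb E|\epsilon_n(s)|^2\le1/n$. Characteristic functions are bounded by one, and therefore
$$|\hat J_n-J|^2\le\sum_{(C,D)\in\mathcal S}\mathbb E_s\big(|\epsilon_n(s^C+s^D)|+|\epsilon_n(s^C)|+|\epsilon_n(s^D)|\big)^2.$$
Since $J(\Lambda)=0$, we get $\mathbb E\,\hat J_n(\Lambda)^2\le9|\mathcal S|/n$. Markov's inequality gives the coverage.

For part 1, the Sobolev inequality bounds $\sup_\Theta|\epsilon_n(s)|^2$ by a constant times the integrated squares of the derivatives in $\Lambda'$ of order at most $d$. Each derivative is a centered sample mean with variance $O((1+|s|)^{2d}/n)$. Hence $\sup_\Theta|\hat J_n-J|=O_P(n^{-1/2})$.

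It follows that $J=O_P(n^{-1/2})$ uniformly over the accepted candidates. The function $J$ is continuous, and it vanishes only at $\Lambda$ by Lemma 3.2(2). The accepted candidates thus converge to $\Lambda$ in probability. Lemma 5.2 and (5.2) now give the length.

For part 2, let $H_n$ attain $m_{uv}(tn^{-1/2})$, where $t>0$ is a small constant. Then $H_n\to0$ by (5.1). Since $P_\Lambda=(P^{H_n})_{\Lambda-H_n}$, Lemma 5.2 gives
$$\operatorname{Hel}\big(P_\Lambda,(Q_{H_n})_{\Lambda-H_n}\big)\le K_1tn^{-1/2},$$
with $K_1$ independent of $t$.

By Lemma 4.2, we may replace $Q_{H_n}$ by an arbitrarily close, compactly supported law in $\mathcal M^*$ that has a density. Its observed law is continuous in the coefficients in total variation. We may thus also replace $\Lambda-H_n$ by a nearby generic $\Lambda'_n\in\Theta$. Make these changes so small that the Hellinger distance is at most $2K_1tn^{-1/2}$ and
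$$|\lambda'_{n,uv}-\lambda_{uv}|\ge\tfrac12\,m_{uv}(tn^{-1/2}).$$

The two sample laws now differ by at most $2K_1t$ on every event. Under $P_\Lambda^n$, an honest interval therefore contains both coefficient values with probability at least $1-2\alpha-2K_1t-o(1)$. Take $t=\eta/(2K_1)$ and apply (5.2). ∎

**Remark 5.1.** The same two points show that no estimator has error $o_P(n^{-\theta_{uv}/2})$ uniformly over the model's Hellinger balls of radius $n^{-1/2}$ around $P_\Lambda$. When $\theta_{uv}<1$, the rate in Theorem 3.4 is therefore not locally uniform.

### 5.2. Exponents of Anchored and Unanchored Edges

Call a law *$k$-flat* if $\mathbb E[\varepsilon_i^j\mid\varepsilon_{V\setminus\{i\}}]$ is constant for all $i\in V$ and $1\le j<k$.

**Theorem 5.4.** *Let $\mathcal G$ be identifiable.*

1. *If $\mathcal G$ is anchored and $P\in\mathcal M^*$ is regular, then all exponents equal $1$ for almost every $\Lambda$.*
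2. *If $u\to v$ is not anchored and $P\in\mathcal M^*$ is regular and $k$-flat, then $\theta_{uv}\le1/k$ for every generic $\Lambda$.*
3. *For every even $k\ge2$, there is a regular $P\in\mathcal M^*$ such that, for every generic $\Lambda$,*
$$\theta_{uv}=\begin{cases}1&\text{if }u\to v\text{ is anchored},\\ 1/k&\text{otherwise.}\end{cases}$$

*Proof.* Part 1 follows from Lemma 3.3(2).

For part 2, take $H=tH^0$ from Lemma 3.2(4). Only residual $v$ changes, and it becomes $\varepsilon_v+t\delta^T\varepsilon$. Consider an equation (3.2) with supports $C\ni v$ and $D$. For $j<k$, its coefficient of $t^j$ is a linear combination of terms
$$\operatorname{Cov}(\varepsilon^{\beta'}\varepsilon^{\beta''},\varepsilon^\gamma).$$
Here $\beta'$ is supported on $C$ and $\gamma$ on $D$. The index $\beta''$ is supported on $\operatorname{sib}(v)\setminus C$, which is disjoint from $D$, and it has order less than $k$.

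By flatness, each factor of $\varepsilon^{\beta''}$ may be replaced by its mean. What remains is a multiple of $\operatorname{Cov}(\varepsilon^{\beta'},\varepsilon^\gamma)=0$. Hence $\rho(tH^0)=O(|t|^k)$. Since $h^0_{uv}=1$, the claim follows from (5.2).

Part 3 is proved in Appendix B. ∎

**Example 5.1 (Confounding through volatility).** Attach independent, bounded, nonconstant latent variables $L_e$ to the bidirected edges. Given these variables, draw the errors independently, with $\varepsilon_i$ having law proportional to
$$\exp\Big(-x^2\sum_{e\ni i}L_e\Big)\nu_0(dx).$$
The resulting law is in $\mathcal M$ and is regular. It is $2$-flat by symmetry.

It also satisfies Assumption 1. Its support is $[-1,1]^p$, so the essential supremum of $a^T\varepsilon$ is $\|a\|_1$. Independence of $a^T\varepsilon$ and $b^T\varepsilon$ gives $\|a\pm b\|_1=\|a\|_1+\|b\|_1$, so $a$ and $b$ have disjoint supports. Then
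$$0=\operatorname{Cov}\big((a^T\varepsilon)^2,(b^T\varepsilon)^2\big)=\sum_{(i,j):\,i\leftrightarrow j}a_i^2b_j^2\operatorname{Cov}(\varepsilon_i^2,\varepsilon_j^2).$$
Each covariance in the sum is positive, because both conditional variances decrease strictly in the one latent variable that they share. Thus $(a,b)$ is not touching.

At this law and generic interior coefficients, honest intervals for $\lambda_{12}$ and $\lambda_{13}$ in the double confounder graph cannot shrink faster than $n^{-1/4}$.

## 6. Conclusions

The sets $R_v$ of TDE decide whether the coefficients are identified. Under heavy tails, the smaller sets $S_v$ decide whether they can be estimated at any rate. The same sets single out the edges with slow confidence intervals in Theorem 5.4(3). Our slow laws satisfy Assumption 1 but have special structure, and stronger assumptions can exclude them. For instance, all exponents equal one if the moment equations have an injective Jacobian at the truth.

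Three questions remain open.

**Single Edges.** Theorem 3.6 applies edge by edge, but its converse concerns the whole matrix. We have not determined when an anchored edge of an unanchored graph has a rate under heavy tails.

**Other Exponents.** We realized the exponents $1$ and $1/k$ for even $k$. We do not know which other rational numbers occur on a given graph.

**Computation.** The estimator in Theorem 3.4 is an existence result, and $I_n^*$ may involve exponentially many separated pairs. We make no claim of computational efficiency for either.

## Appendix A. Notions from Combinatorics, Analysis and Real Algebra

**(F1) Gessel–Viennot–Lindström lemma** (see Sullivant, Talaska and Draisma, 2010). In an acyclic graph with $|S|=|Q|$, the minor $\det(B_\Lambda)_{Q,S}$ is a signed sum over the systems of vertex-disjoint directed paths from $S$ onto $Q$. Each system contributes the product of its edge weights.

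**(F2) Carleman's condition.** If $\sum_j(\mathbb E|Y|^{2j})^{-1/(2j)}=\infty$, then the law of the random vector $Y$ is determined by its moments. This follows from the classical univariate theorem and Petersen (1982), who shows that a law is determinate whenever its coordinate marginals are.

**(F3) Ingham's theorem** (Ingham, 1934). Let $\chi>0$ decrease to zero, with $\int_1^\infty\chi(x)x^{-1}dx<\infty$. Then every interval around zero supports a nonzero integrable function whose Fourier transform is $O(e^{-|x|\chi(|x|)})$.

**(F4) Semialgebraic functions** (Bochnak, Coste and Roy, 1998; van den Dries, 1998).

- Sets defined by polynomial inequalities and real quantifiers are semialgebraic.
- The domain of a semialgebraic map is a finite union of $C^1$ submanifolds on each of which the map is $C^1$. It is thus a countable union of compact sets on each of which the map is Lipschitz.
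- If $F,G$ are continuous and semialgebraic on a compact semialgebraic set, and $G=0$ implies $F=0$, then $|F|^L\lesssim|G|$ for some integer $L\ge1$.
- A positive semialgebraic function on $(0,t_0)$ is asymptotic at zero to $ct^\theta$, with $c>0$ and $\theta$ rational.

## Appendix B. Proofs for Section 5

### B.1. Proof of Lemma 5.2

Write $P=g\nu$, and put $N=2L$ with $L$ as in (5.1). Then $|H|^N\lesssim\rho(H)^2=o(\rho(H))$. All $L^r$ norms below refer to $\nu$.

*Step 1: a finite-dimensional approximation.* Since $\det(I+\Delta)=1$, the law $P^H$ has density $f((I+\Delta)^{-1}x)$. This density is smooth in $(H,x)$, and its support stays in a fixed ball for small $H$. Taylor expansion gives
$$\|P^H-q_H\nu\|_{\rm TV}=O(|H|^N),\qquad q_H=g+\sum_{\beta}H^\beta u_\beta, \tag{B.1}$$
where $\beta$ has order between $1$ and $N-1$. Each Taylor coefficient is a sum of polynomials times derivatives of $f$. By regularity, $u_\beta\in L^r$ for all $r<\infty$. Differentiating the total mass shows that $\int u_\beta\,d\nu=0$.

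Let $E_C$ integrate out the coordinates outside $C$ with respect to $\nu$. For a function $q$ with integral one, define its failure of independence by
$$\Gamma(q)=\big(E_{C\cup D}q-E_Cq\cdot E_Dq\big)_{(C,D)\in\mathcal S}.$$
The vector $\Gamma(q_H)$ is polynomial in $H$, so it ranges over a fixed finite-dimensional space. Its $(C,D)$ component depends only on $x_{C\cup D}$ and defines a compactly supported signed measure in those coordinates.

Such a measure is determined by its Fourier transform, and also by its moments. On our finite-dimensional space, the following are therefore equivalent norms:

- the $L^2$ norm;
- the Gaussian $L^2$ norm of the Fourier transforms;
- the largest absolute moment of order at most $k'$, for a sufficiently large $k'\ge k$.

By (B.1), the last two norms of $\Gamma(q_H)$ equal $J(\Lambda-H)$ and $\rho_{k'}(H)$, up to errors $O(|H|^N)$. Consequently,
$$\|\Gamma(q_H)\|_2\asymp J(\Lambda-H)\asymp\rho(H). \tag{B.2}$$

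*Step 2: truncation.* Put $z=q_H-g$, so that $\|z\|_r=O(|H|)$ for every finite $r$. Let
$$z'=z\,\mathbf 1\{|z|\le|H|^{1/2}\},\qquad\tilde q=g+z'-\int z'\,d\nu.$$
For every $r>2$,
$$\|z-z'\|_2^2\le\|z\|_r^r\,|H|^{-(r-2)/2}=O(|H|^{r/2+1}).$$
Hence $\|\tilde q-q_H\|_2=O(|H|^N)$. Also $\tilde q\to g$ uniformly, so $\tilde q\nu$ is a probability measure for small $H$.

The $L^2$ norm is multiplicative on functions of disjoint sets of coordinates. Thus (B.2) gives $\|\Gamma(\tilde q)\|_2\lesssim\rho(H)$. From (B.1),
$$\operatorname{Hel}(P^H,\tilde q\nu)^2\lesssim\|P^H-\tilde q\nu\|_{\rm TV}\lesssim|H|^N\lesssim\rho(H)^2. \tag{B.3}$$

*Step 3: restoring independence.* We use a version for densities of the Möbius parametrization of Drton and Richardson (2008). For $S\subseteq V$, the Hoeffding component of $q$ is
$$q^S=\prod_{i\in S}(\mathrm{id}-E_{V\setminus\{i\}})\,E_Sq.$$
These components satisfy $q=\sum_Sq^S$ and $q^\emptyset=1$. Define
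$$\Pi(q)=\sum_{S\subseteq V}\ \prod_{A}q^A,$$
where $A$ runs over the components of the bidirected graph induced on $S$.

The summand for $S$ depends only on $x_S$ and integrates to zero in each of these coordinates. Hence $\Pi(q)$ has integral one, and $E_C\Pi(q)$ is the sum over $S\subseteq C$. If $(C,D)$ is separated, the sum over $S\subseteq C\cup D$ factorizes. Therefore $\Gamma(\Pi(q))=0$.

Applying $\prod_{i\in C\cup D}(\mathrm{id}-E_{V\setminus\{i\}})$ to the $(C,D)$ component of $\Gamma(q)$ gives $q^{C\cup D}-q^Cq^D$. Splitting off one component of $S$ at a time, we obtain
$$\|q-\Pi(q)\|_2\lesssim\|\Gamma(q)\|_2$$
whenever $\|q\|_2$ is bounded. In particular, $\Pi(g)=g$.

The map $\Pi$ is continuous in the uniform norm. So $\Pi(\tilde q)\to g$ uniformly, and $\Pi(\tilde q)$ is bounded away from zero for small $H$. Thus $Q_H=\Pi(\tilde q)\nu$ belongs to $\mathcal M$, has a compactly supported density, and satisfies
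$$\operatorname{Hel}(\tilde q\nu,Q_H)\lesssim\|\tilde q-\Pi(\tilde q)\|_2\lesssim\rho(H).$$
Together with (B.3), this proves the lemma. ∎

### B.2. Proof of Theorem 5.4(3)

*Step 1: the law.* Let $\mathsf p_0,\mathsf p_1,\dots$ be the orthonormal polynomials of $\nu_0$, and put $l_i=k+2i$. For each bidirected edge, set
$$\psi_{ij}(x)=\tau\,\mathsf p_k(x_i)\mathsf p_k(x_j)+\mathsf p_k(x_i)\mathsf p_{l_i}(x_j)+\mathsf p_{l_j}(x_i)\mathsf p_k(x_j).$$
Define $P=g\nu_0^{\otimes p}$ by
$$g=\sum_M\eta^{|M|}\prod_{\{i,j\}\in M}\psi_{ij},$$
where $M$ runs over the matchings of the bidirected graph, including the empty one. The constant $\tau>0$ is fixed in Step 3. Then $\eta>0$ is chosen so small that $g>0$ on the closed cube.

Integrating out a coordinate deletes the matchings that cover it. Hence $P$ is a regular law in $\mathcal M$. The same deletion occurs after multiplying by $x_i^j$ with $j<k$, so $P$ is $k$-flat.

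*Step 2: Assumption 1.* Suppose $a^T\varepsilon\perp\!\!\!\perp b^T\varepsilon$. As in Example 5.1, the supports of $a$ and $b$ are disjoint. A matching contributes to a moment only if each covered variable has exponent at least $k$. Therefore
$$0=\operatorname{Cov}\big((a^T\varepsilon)^k,(b^T\varepsilon)^k\big)=\eta\tau\Big(\int x^k\mathsf p_k\,d\nu_0\Big)^2\sum_{(i,j):\,i\leftrightarrow j}a_i^kb_j^k.$$
Since $k$ is even, $(a,b)$ is not touching. Thus $P\in\mathcal M^*$, and part 2 of the theorem gives $\theta_{uv}\le1/k$ on unanchored edges.

*Step 3: lower bounds on the exponents.* Let $K_0$ be the cumulant generating function of $\nu_0$, and put
$$U_l(s)=e^{-K_0(s)}\int\mathsf p_l(x)e^{sx}\,d\nu_0(x).$$
This function vanishes to exact order $l$ at zero. Let $\Psi_{ij}$ arise from $\psi_{ij}$ by replacing each $\mathsf p_l(x_m)$ with $U_l(s_m)$. The cumulant generating function of $P$ is
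$$\sum_iK_0(s_i)+\log\sum_M\eta^{|M|}\prod_{\{i,j\}\in M}\Psi_{ij}(s). \tag{B.4}$$

Put $F_i=\tau U_k+U_{l_i}$, and let $A_{ji}$ be its Taylor coefficient of order $l_j$. At $\tau=0$, the matrix $(A_{ji})$ is triangular with nonzero diagonal. Fix $\tau>0$ so small that all its principal submatrices are invertible.

Take $w\notin\operatorname{Sib}(v)$, and let $a,b$ be rows $v,w$ of $I+\Delta$. Substitute $s=ya+zb$ in (B.4), and expand in $(y,z)$. The mixed coefficients are constant multiples of the mixed cumulants of $(\varepsilon^H_v,\varepsilon^H_w)$. These are polynomials in the moments that vanish when the mixed moments factorize. They lie in the ideal generated by (3.2), so they are $O(\rho(H))$.

We have $s_v=y+z\Delta_{wv}$ and $s_w=z+y\Delta_{vw}$. For the other nodes, $s_i=y\Delta_{vi}+z\Delta_{wi}$. Every bidirected edge has an endpoint outside $\{v,w\}$. Coefficient by coefficient, the logarithmic term in (B.4) is thus
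$$c\eta\sum_{i\in\operatorname{sib}(w)}s_i^kF_i(z)+c\eta\sum_{i\in\operatorname{sib}(v)}s_i^kF_i(y)+O(|H|^{k+1}), \tag{B.5}$$
where $c\ne0$ is the leading coefficient of $U_k$.

The analytic function $K_0$ is non-linear and grows at most linearly, so it is not a polynomial. Choose $l>k$ such that its coefficient of order $l+1$ is nonzero. The first sum in (B.4) contributes to the coefficient of $yz^l$ a nonzero multiple of
$$\sum_ia_ib_i^l=\Delta_{vw}+O(|H|^l).$$
Since (B.5) is $O(|H|^k)$, we obtain
$$|\Delta_{vw}|\lesssim\rho(H)+|H|^k. \tag{B.6}$$

Next consider the coefficient of $y^kz^{l_j}$ for $j\in\operatorname{sib}(w)$. The first sum in (B.4) contributes $O(|\Delta_{vw}|^k+|H|^{k+1})$. By (B.6) and $k\ge2$, this is $O(\rho(H)+|H|^{k+1})$. The second sum in (B.5) has degree at most $k$ in $z$ and contributes nothing. Hence
$$\Big|\sum_{i\in\operatorname{sib}(w)}A_{ji}\Delta_{vi}^k\Big|\lesssim\rho(H)+|H|^{k+1},\qquad j\in\operatorname{sib}(w).$$
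Invert this system, and use (B.6) for $i=w$. This gives
$$|\Delta_{vi}|^k\lesssim\rho(H)+|H|^{k+1}\qquad\text{for all }i\in\operatorname{Sib}(w).$$

Every $i\in R_v$ lies in $\operatorname{Sib}(w)$ for some $w\notin\operatorname{Sib}(v)$. Lemma 3.2(1) therefore yields $|H|^k\lesssim\rho(H)+|H|^{k+1}$, and so $|H|^k\lesssim\rho(H)$ for small $H$. All exponents are thus at least $1/k$.

Finally, (B.6) now reads $|\Delta_{vw}|\lesssim\rho(H)$ for $w\in S_v$. By Lemma 3.2(3), every anchored edge has exponent one. ∎
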